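# Own-Inventory Pricing Is an O(log k)-Equilibrium of Perishable-Asset Competition Under Logit and Linear Demand with Room to Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms that sell fixed stocks of differentiated perishable products over a common horizon. Demand is Poisson, and demand and stocks are scaled by $k$. Gallego and Hu (2014) derive heuristics from a deterministic game and bound the gain from deviating by $o(k)$, for deviations that oversell no competitor's stock in that game. We construct Markov policies under which *every* nonanticipating deviation gains $O(\log k)$. Each firm observes only the time and its own inventory. The result covers two time-varying demand models: multinomial logit with continuous parameters, and linear with smooth parameters, a positive definite slope matrix, and positive planned sales. It requires that firms have enough room to discount, which holds with nonnegative prices in every logit duopoly and in many larger markets. The same policies form an exact Nash equilibrium of the deterministic game without coupled constraints. We also show that the earlier heuristics can leave a gain of order $k$ to an unrestricted deviation.

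*Keywords:* revenue management; oligopoly; dynamic pricing; stochastic game; approximate equilibrium; shadow prices

## 1. Introduction

An airline that raises its fare sends passengers to a competitor. It also uses up the competitor's seats, and so faces weaker competition closer to departure. A pricing policy for perishable assets is stable only if it withstands such attempts to deplete a rival.

Gallego and Hu (2014) study this market through a differential game with coupled constraints, in which no firm may choose prices that oversell a competitor's stock. Open-loop equilibrium prices then solve a one-shot game adjusted by constant, nonnegative shadow prices. Their Propositions 11 and 12 turn these prices into precommitted and re-solving heuristics for the stochastic game, with a deviation gain of $o(k)$ in a market of size $k$. No rate is given, and the proofs consider only deviations that respect the coupled constraints. A real seller is free to violate those constraints.

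We remove the restriction and obtain a logarithmic rate. We work with the two demand families for which Gallego and Hu verify their assumptions, multinomial logit (MNL) and linear. We need regularity conditions and enough room between planned prices and the lowest allowed price (Assumptions 1 and 2). Our policy is a *tracking policy*: a firm plans its cumulative sales, raises its price when it is ahead of plan, and discounts when it is behind.

We make three contributions. First, we construct tracking policies that form an exact Nash equilibrium of the differential game without coupled constraints (Propositions 1 and 2). Prices still solve a one-shot game with shadow prices, and a firm's shadow price for its own stock is still constant. Its shadow price for a rival's stock, however, can move over time and be negative.

Second, and this is the main result, no firm can gain more than $O(\log k)$ against these policies in the stochastic game (Proposition 3). The deviator may observe all inventories, use the whole history, and try to sell out its rivals. We impose no nondegeneracy condition on the capacity constraints.

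Third, we show that a different policy is needed. In simple stationary markets, one constant price guarantees a firm more than its open-loop equilibrium revenue, by an amount of order $k$, whatever its rivals do (Proposition 4).

### 1.1. Literature Review

For a monopolist, deterministic prices lose $O(\sqrt k)$ (Gallego and van Ryzin 1994). Spreading each demand surprise over the remaining horizon does better (Atar and Reiman 2012) and reduces the loss to $O(\log k)$ (Jasin 2014). Wang and Wang (2022) prove constant regret for re-solving, and a logarithmic lower bound on the gap between the optimal and deterministic values. We take from this literature a feedback gain inversely proportional to the remaining time. Under competition, the difficulty is that rivals can manipulate the feedback.

The incentive to let a rival sell out is well known. Dudey (1992) and Martínez-de-Albéniz and Talluri (2011) analyze it for homogeneous products. For differentiated products, Lin and Sibdari (2009) study equilibrium existence in discrete time. Betancourt et al. (2024) give conditions for existence and uniqueness of Markov perfect equilibria, and show how own and rival scarcity enter prices. These equilibria are perfect, which ours need not be, but they are defined by recursions over the joint inventory. Yang and Xia (2013) obtain approximate equilibria as the number of firms grows. With a fixed number of differentiated firms, we know of no earlier bound for policies derived from a deterministic game that holds against all deviations.

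Our plans are close to Cournot outcomes. Kreps and Scheinkman (1983) and Dana and Williams (2022) link price competition to quantity competition through capacities and sales limits. Singh and Vives (1984) and Klemperer and Meyer (1989) show how a firm's price-quantity rule shapes its rivals' incentives. Li and Huh (2011) analyze MNL competition in quantities. Our verification argument uses a storage function in the sense of Willems (1972).

## 2. The Model

There are $m\ge2$ firms and a horizon $[0,T]$. Firm $i$ has stock $C_i>0$ and chooses prices in $[\underline p,\infty]$, where $\underline p\le0$. The usual model has $\underline p=0$; a negative floor allows sales below salvage value. The price $\infty$ shuts off demand. Demand rates are $d_i(t,p)$ and revenue rates are $r_i=p_id_i$, with $\infty\cdot0=0$.

We write $\mathbf e_i$ for the $i$th unit vector and use a prime for a time derivative. A matrix $B$, symmetric or not, is positive definite if $x^{\mathsf T}Bx>0$ for all $x\ne0$. We often suppress the argument $t$.

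### 2.1. Assumptions

**Assumption 1 (Demand).** *One of the following holds.*

(a) (MNL). *For positive continuous functions $\Lambda,\alpha_i,\beta_i$ on $[0,T]$,*
$$d_i(t,p)=\frac{\Lambda(t)a_i}{1+\sum_la_l},\qquad a_i=\beta_i(t)e^{-\alpha_i(t)p_i}.$$

(b) (Linear). *Inverse demand is $P(t,q)=b(t)-B(t)q$, where $b$ and $B$ are continuously differentiable on $[0,T]$ and $B(t)$ is positive definite. The vector $q=d(t,p)$ is the unique solution of*
$$q\ge0,\qquad p\ge P(t,q),\qquad p_j=P_j(t,q)\ \text{ if } q_j>0.\tag{1}$$

In case (b), put $D=B^{-1}$. Then $d=D(b-p)$ whenever this vector is nonnegative. Otherwise (1) describes the spillover from products that are priced out of the market (Soon et al. 2009). Substitutes and complements may be mixed. In case (a), inverse demand is
$$P_i(t,q)=\alpha_i^{-1}\log\Big[\beta_i\Big(\Lambda-\sum_lq_l\Big)\Big/q_i\Big].$$

Demand and revenue rates are bounded in both cases. In case (b), this follows from $q^{\mathsf T}Bq\le\sum_jq_j(b_j-\underline p)$ and $r_i=q_iP_i(t,q)$.

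Our second assumption refers to a benchmark of quantity competition.

**Definition 1 (Cournot Plan).** A Cournot plan consists of positive rates $q^C(t)$, prices $p^C=P(t,q^C)$, and constants $\lambda_i$. At $q=q^C$ they satisfy $P_i+q_i\,\partial P_i/\partial q_i=\lambda_i$ for all $i$ and $t$, and
$$\lambda_i\ge0,\qquad\int_0^Tq_i\,dt\le C_i,\qquad\lambda_i\Big(C_i-\int_0^Tq_i\,dt\Big)=0.\tag{2}$$
For $j\ne i$, we write $\nu_{ij}=q_i^C\,\partial P_i(t,q^C)/\partial q_j$ for the effect of firm $j$'s sales on firm $i$'s revenue.

Under linear demand, $\nu_{ij}=-B_{ij}q_i^C$. Under MNL demand, define $w_i(t,\lambda)>0$, $\chi(t,\lambda)$, and $\kappa(t,\lambda)$ for any $\lambda\ge0$ by
$$w_ie^{w_i}=\beta_ie^{-1-\alpha_i\lambda_i},\qquad\chi=\max_i\frac{w_i\sum_{j\ne i}w_j}{1+\sum_lw_l},\qquad\kappa=\frac{e^\chi-1}2.$$
A Cournot plan then has $a_i=w_i$, $p_i^C=\lambda_i+(1+w_i)/\alpha_i$, and $\nu_{ij}=-w_i/\alpha_i$.

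**Assumption 2 (Room to Discount).**

(a) (MNL). *Every Cournot plan satisfies $\chi(t,\lambda)\le\alpha_j(t)\,(p_j^C(t)-\underline p)$ for all $j$ and $t$.*

(b) (Linear). *A Cournot plan exists. There are continuously differentiable functions $\rho_j$ with $0<\rho_j<p_j^C-\underline p$ on $[0,T]$ such that $\rho_j+\nu_{ij}$ is nonnegative and nonincreasing for all $i\ne j$.*

**Lemma 1.** (i) *With $\underline p=0$, Assumption 2(a) holds in each of these cases:*

- *$m=2$;*
- *$\beta_i(t)\le e\,\beta_j(t)$ for all $i,j,t$;*
- *$\sum_iC_i$ is below a positive threshold determined by the demand model.*

(ii) *Suppose that demand is linear and a Cournot plan satisfies $p_j^C-\underline p>B_{ij}q_i^C$ for all $i\ne j$ and $t$. Then Assumption 2(b) holds if demand is stationary, or if $m=2$ and $B_{12},B_{21}>0$.*

(iii) *Assumption 2 holds for all sufficiently low $\underline p$ in every MNL market, and in every linear market that has a Cournot plan.*

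Some condition of this kind is needed to sustain outcomes near a Cournot plan.

**Example 1 (A Dominant Firm).** Take MNL demand with $m=41$, $\Lambda=T=\alpha_i=1$, $C_i=2$, and $\underline p=0$. Let $\beta_1=20e^{21}$ and $\beta_j=0.1e^{1.1}$ for $j\ne1$. The Cournot plan has $w_1=20$ and $w_j=0.1$, and firm 1 earns $16.8$. At the price $18.5$, firm 1 earns more than $17.5$ even if every rival charges zero.

### 2.2. The Differential Game

Cumulative sales satisfy $X_i'=d_i(t,p(t))$ and $X_i(0)=0$. Firm $i$ earns $\int_0^Tr_i\,dt$ and must keep $X_i\le C_i$. It has no obligation to respect a rival's stock.

A profile of feedback policies is a *Nash equilibrium* if no firm can earn more from the initial state by using another measurable price path that respects its own stock, while its rivals follow their feedback policies.

## 3. Equilibrium

We first construct a plan and then verify that tracking it is an equilibrium.

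### 3.1. Existence

Fix a parameter $\theta>0$ and let $g(t)=\theta/(T-t)$. Given planned prices $p^*(t)$, let $q^*=d(t,p^*)$ and $Q_j(t)=\int_0^tq_j^*\,ds$. Define firm $j$'s lead over its plan, its scaled lead, and its truncated lead by
$$z_j=X_j-Q_j,\qquad u_j=gz_j,\qquad v_j=\max\{u_j,-1\}.$$

**Definition 2 (Tracking Policy).** At time $t<T$, firm $j$ posts
$$\pi_j(t,v_j)=\begin{cases}p_j^*-\alpha_j^{-1}\log\max\{1-\kappa v_j,0\}&\text{(MNL)},\\ p_j^*+\rho_jv_j&\text{(linear)}.\end{cases}$$

Here $-\log0=\infty$, and $\kappa$ is evaluated at the vector $\lambda$ of the plan defined next. Under MNL demand we set $\rho_j=\kappa/\alpha_j$, so that $\rho_j$ is the slope of $\pi_j$ at $v_j=0$ in both models.

For shadow prices $\mu_i=(\mu_{i1},\dots,\mu_{im})$, let
$$H_i(t,p)=r_i(t,p)-\sum_l\mu_{il}(t)\,d_l(t,p),\qquad y_{ij}(t)=\rho_j(t)\,\frac{\partial H_i}{\partial p_j}(t,p^*(t)).$$

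**Definition 3 (Consistent Plan).** A consistent plan consists of bounded continuous prices $p^*$ and shadow prices $\mu$ on $[0,T)$, with $q^*>0$, such that for all $i$:

(i) (Prices). $\partial H_i(t,p^*(t))/\partial p_i=0$.

(ii) (Own Stock). $\mu_{ii}$ is a constant $\lambda_i$, and $(q^*,\lambda)$ satisfies (2).

(iii) (Rival Stock). $\mu_{ij}'=g\,y_{ij}$ for all $j\ne i$.

Condition (iii) accounts for the effect of a rival's lead on that rival's later prices.

**Proposition 1 (Existence of a Consistent Plan).** *Under Assumptions 1 and 2, a consistent plan with $\pi_j\ge\underline p$ for all $j$ exists for every sufficiently large $\theta$. As $\theta\to\infty$, these plans satisfy $y_{ij}\to0$ uniformly, and the uniform distance from $(p^*,\lambda,(\mu_{ij})_{i\ne j})$ to the set of Cournot triples $(p^C,\lambda,\nu)$ tends to zero.*

From now on we use these plans. Their prices and shadow prices are bounded, and their rates are bounded away from zero, uniformly in large $\theta$. We write $r_i^*(t)=r_i(t,p^*(t))$ and $J_i^*=\int_0^Tr_i^*\,dt$.

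### 3.2. Characterization

There is a constant $U>0$, independent of large $\theta$, such that a tracking firm with $v_j\ge U$ has no demand, whatever the other prices are. Under MNL demand, take $U\ge\sup1/\kappa$. Under linear demand, take $U$ so large that $p_j^*+\rho_jU$ exceeds every attainable value of $P_j$.

Definition 3 contains only first-order conditions. The next lemma supplies global inequalities. Define
$$(\sigma_{ij},\omega_j)=\begin{cases}(0,\,1)&\text{(MNL)},\\ (\rho_j+\nu_{ij},\,\rho_j)&\text{(linear)}.\end{cases}$$
In both cases $\sigma_{ij}\ge0$ and $\sigma_{ij}'\le0$. For a price vector $p$, write $\Delta q=d(t,p)-q^*(t)$.

**Lemma 2.** *Under Assumptions 1 and 2, there is $c>0$ such that the following hold for all sufficiently large $\theta$ and all $t<T$.*

(i) *If $p_i\in[\underline p,\infty]$ and $p_j=\pi_j(t,v_j)$ with $v_j\in[-1,U+1]$ for all $j\ne i$, then*
$$r_i-r_i^*\le\lambda_i\Delta q_i+\sum_{j\ne i}\Big\{\big[\mu_{ij}+(\mu_{ij}-\sigma_{ij})v_j\big]\Delta q_j+y_{ij}v_j-cv_j^2\Big\}.\tag{3}$$

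(ii) *If $p_j=\pi_j(t,v_j)$ with $v_j\in[-1,U+1]$ for all $j$, then $\sum_j\omega_jv_j\Delta q_j\le-c|v|^2$.*

Part (i) limits what a deviator can earn at any instant. Part (ii) says that tracking pulls the market back toward the plan.

**Proposition 2 (Equilibrium Without Coupled Constraints).** *Under Assumptions 1 and 2, for every sufficiently large $\theta$, the tracking policies form a Nash equilibrium of the differential game. They generate the prices $p^*$ and the revenues $J_i^*$. At each $t<T$, the vector $p^*(t)$ is a Nash equilibrium of the one-shot game with payoffs $H_i(t,\cdot)$.*

The one-shot structure found by Gallego and Hu thus survives the removal of coupled constraints, but the cross shadow prices change. In their game, a rival's scarce stock constrains a firm, so $\mu_{ij}\ge0$. Here $\mu_{ij}$ is close to $\nu_{ij}$, which is negative when firm $j$'s sales depress firm $i$'s price. Firm $i$ welcomes an extra sale by such a rival because the rival will raise its price afterward.

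## 4. The Stochastic Game

In the market of size $k$, firm $i$ starts with $\lceil kC_i\rceil$ units. Its sales $N_i$ form a counting process with intensity $k\,d_i(t,p(t))$. An *admissible policy* is any predictable price process with values in $[\underline p,\infty]$ that gives the firm zero demand once its stock is gone. It may depend on the entire market history and on private randomization. Expected revenue is
$$G_i^k=\mathbb E\int_0^Tp_i\,dN_i=k\,\mathbb E\int_0^Tr_i\,dt.$$

### 4.1. A Logarithmic Bound Against All Deviations

A tracking firm applies Definition 2 with $X_j=N_j(t-)/k$. Neither the plan nor $\theta$ depends on $k$.

**Proposition 3 (Main Result).** *Suppose that Assumptions 1 and 2 hold, and fix a sufficiently large $\theta$. Each tracking policy is admissible, whatever the other firms do. There is a constant $K$, depending on the market and on $\theta$, such that for all $k\ge2$ and all $i$,*
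$$\sup_{\tilde\pi_i\ \mathrm{admissible}}G_i^k[\tilde\pi_i,\pi_{-i}]-G_i^k[\pi]\le K\log k\qquad\text{and}\qquad\big|G_i^k[\pi]-kJ_i^*\big|\le K\log k.$$

By Lemma 1, Assumption 2 is automatic for two MNL firms.

**Corollary 1 (MNL Duopoly).** *Proposition 3 holds with nonnegative prices in every MNL duopoly with positive continuous parameters and arbitrary positive stocks.*

### 4.2. Precommitment and Re-solving

Gallego and Hu call an open-loop equilibrium *bounded rational* if its cross shadow prices are zero. This is the equilibrium that their existence proof produces. In it, a firm with ample stock maximizes its current revenue against its rivals' prices. Such a firm can do better.

**Proposition 4 (A Gain of Order $k$).** *Suppose that demand satisfies Assumption 1 and is stationary. In the linear case, suppose also that $B_{1j}>0>D_{j1}$ for all $j\ne1$. Let $C_1>T\sup_pd_1(p)$. Let $p^B$ be a price vector with positive rates $q^B$ such that $p_1^B$ maximizes $r_1(\cdot,p_{-1}^B)$ and $Tq_j^B=C_j$ for all $j\ne1$.*

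*Then there are a price $\hat p$ and $\varepsilon>0$ such that, for all large $k$, posting $\hat p$ until stockout earns firm 1 at least $k\,(Tr_1(p^B)+\varepsilon)$ in expectation against all admissible policies of its rivals.*

Hence every sequence of profiles that gives firm 1 the revenue $kTr_1(p^B)+o(k)$ leaves it a gain of order $k$. Gallego and Hu show, in the proofs of their Propositions 11 and 12, that both of their heuristics earn the deterministic revenue up to $o(k)$. When they are based on $p^B$, neither heuristic is therefore an asymptotic equilibrium against unrestricted deviations. Their Proposition 12 is worded without the restriction on deviations, although its proof imposes it.

**Example 2 (One Scarce Competitor).** Let $P_i=1-q_i-\frac45q_{3-i}$, $T=1$, $C=(2,\frac14)$, and $\underline p=0$. The prices $p^B=(\frac{18}{85},\frac{19}{68})$ form a bounded rational equilibrium with $q^B=(\frac{10}{17},\frac14)$. Firm 1 earns $\frac{36}{289}\approx0.125$ per unit of market size. The price $\hat p=0.4$ guarantees it $0.16-o(1)$, about 28% more.

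The Cournot plan has $q^C=(0.4,0.25)$ and $p^C=(0.4,0.43)$. It satisfies Lemma 1(ii), so Proposition 3 applies to this market.

## 5. Conclusion

Under MNL or linear demand with room to discount, firms that track suitable sales plans leave each other only a logarithmic incentive to deviate. They need neither coupled constraints nor information about rival inventories.

The result has limits. As in the asymptotic equilibrium concept of Gallego and Hu, incentives are evaluated from the initial state, and we do not claim subgame perfection. We do not cover other demand families or parameters that jump over time. We also leave open whether an own-inventory policy can achieve a bounded deviation gain.

## Appendix. Proofs

The letters $c$ and $M$ denote positive constants that may change from line to line. They do not depend on $t$, $k$, or the deviation. Unless stated otherwise, they do not depend on large $\theta$, and $o(1)$ denotes a quantity that tends to zero uniformly as $\theta\to\infty$.

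We use two standard results.

- **Linear complementarity.** If $A$ is positive definite, the problem $x\ge0$, $a+Ax\ge0$, $x^{\mathsf T}(a+Ax)=0$ has a unique solution. It is Lipschitz in $a$ and continuous in $(a,A)$ (Cottle et al. 1992).
- **Schauder–Tychonoff theorem.** A continuous map from a nonempty closed convex subset of a locally convex Hausdorff space into a compact subset of itself has a fixed point.

### Proof of Lemma 1

(i) Let $w_j^0=w_j(t,0)$. Then $w_j\le w_j^0$, so
$$\alpha_jp_j^C=\log(\beta_j/w_j)\ge1+w_j^0.$$
If $m=2$, then $\chi\le\min\{w_1,w_2\}\le w_j^0$.

In general, $\chi\le\max_iw_i$. If $\beta_i\le e\beta_j$, the identity $w_i^0+\log w_i^0=\log\beta_i-1$ gives $w_i^0\le1+w_j^0$, which settles the second case.

For the third case, suppose that $w_i>1$ at some time. This bounds $\lambda_i$ above, and hence bounds $w_i$ below on all of $[0,T]$. Total planned sales are then at least a positive constant determined by the demand model. If $\sum_iC_i$ is smaller than this constant, then $\chi\le1$.

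(ii) Under stationary demand, the Cournot plan is constant and $p_j^C=\lambda_j+B_{jj}q_j^C>0$. Choose a constant $\rho_j$ strictly between $\max\{0,\max_{i\ne j}B_{ij}q_i^C\}$ and $p_j^C-\underline p$. In the duopoly, choose $\rho_j=B_{ij}q_i^C$ with $i\ne j$.

(iii) Under MNL demand, $\chi\le\max_iw_i^0$ and $p_j^C>0$. Under linear demand, take $\rho_j(t)=M(1+T-t)$ with $M$ large. $\square$

### Proof of Proposition 1

**MNL demand.** *Step 1: The one-shot conditions.* Choose $\bar\lambda$ so large that $\int_0^T\Lambda w_ie^{\alpha_i}dt<C_i$ whenever $\lambda_i=\bar\lambda$. For $\lambda\in[0,\bar\lambda]^m$ and $\xi\in[-1,1]^m$, write
$$h_i=\frac{w_i}{\alpha_i}+\xi_i,\qquad p_i=\lambda_i+\frac1{\alpha_i}+h_i,\qquad-\mu_{ij}=\frac{w_i}{\alpha_i}+n_{ij}\quad(j\ne i).$$
Then $a_i=w_ie^{-\alpha_i\xi_i}$. On this compact parameter set, $a_i$, $q_i$, $\chi$, and $\kappa$ are bounded above and away from zero. Differentiation gives
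$$\frac{\partial H_i}{\partial p_i}=\alpha_iq_i\Big(\frac{H_i}\Lambda-h_i\Big),\qquad\frac{\partial H_i}{\partial p_j}=\alpha_jq_j\Big(\frac{H_i}\Lambda+\mu_{ij}\Big).\tag{4}$$
Condition (i) of Definition 3 is therefore $H_i=\Lambda h_i$, or equivalently
$$h_i-\frac{a_i}{\alpha_i}=\sum_{j\ne i}a_j(n_{ij}-\xi_i).\tag{5}$$
We rewrite (5) as
$$\xi_i=\frac{\sum_{j\ne i}a_jn_{ij}}{1+w_i\int_0^1e^{-s\alpha_i\xi_i}ds+\sum_{j\ne i}a_j}.$$

Suppose that all $|n_{ij}|\le\delta$. The right side is at most $\vartheta\delta$ in absolute value for a constant $\vartheta<1$, and it is $M\delta$-Lipschitz in $\xi$. For small $\delta$, it defines a contraction of $[-1,1]^m$. Its fixed point $\xi(t,\lambda,n)$ is continuous and satisfies $|\xi_i|\le\vartheta\delta$.

*Step 2: A map on shadow prices.* Let $\mathcal K$ be the set of pairs $(\lambda,n)$ with $\lambda\in[0,\bar\lambda]^m$ and continuous $n_{ij}:[0,T)\to[-\delta,\delta]$. Give it the topology of locally uniform convergence.

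For a pair in $\mathcal K$, Step 1 determines $h(t)$ and $q(t)$. Put $\gamma_j=g\kappa q_j$. Let $\hat\lambda_i$ be the projection of $\lambda_i+\int_0^Tq_i\,dt-C_i$ onto $[0,\bar\lambda]$, and let
$$\hat n_{ij}(t)=\int_t^Th_i(s)\,\gamma_j(s)e^{-\int_t^s\gamma_j}\,ds-\frac{w_i(t,\lambda)}{\alpha_i(t)}.\tag{6}$$

Since $\gamma_j(s)\ge c\theta/(T-s)$, the kernel in (6) is a probability density on $[t,T)$. Under it, the mean of $s-t$ is at most $T/(1+c\theta)$. Uniform continuity of $w_i/\alpha_i$ then gives $|\hat n_{ij}|\le\vartheta\delta+\epsilon(\theta)$, where $0<\epsilon(\theta)\to0$ and $\epsilon$ does not depend on $\delta$. Take $\delta=\epsilon(\theta)/(1-\vartheta)$. For large $\theta$, the map $(\lambda,n)\mapsto(\hat\lambda,\hat n)$ is well defined and sends $\mathcal K$ into itself.

*Step 3: A fixed point.* For fixed $\theta$, the integral in (6) has a uniformly bounded derivative on each compact subinterval of $[0,T)$. The image of the map is thus relatively compact by the Arzelà–Ascoli theorem.

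Along a convergent sequence in $\mathcal K$, the functions $h$ and $q$ converge pointwise and boundedly. The densities converge pointwise, and hence in $L^1$ by Scheffé's lemma. So $\hat\lambda$ converges, and $\hat n$ converges pointwise and, by equicontinuity, locally uniformly. The map is continuous and has a fixed point.

At the fixed point, $\lambda_i<\bar\lambda$ by the choice of $\bar\lambda$, so (2) holds. The integral in (6) equals $-\mu_{ij}$. Differentiating it gives $\mu_{ij}'=\gamma_j(h_i+\mu_{ij})$, which is $gy_{ij}$ by (4). The plan is consistent.

*Step 4: Limits.* As $\theta\to\infty$, we have $\delta\to0$. Hence $\xi$, $n$, and $y_{ij}=\kappa q_j^*(\xi_i-n_{ij})$ tend to zero uniformly. Condition (2) passes to the limit, so every limit point of $\lambda$ defines a Cournot plan. This proves the convergence claim.

The lowest tracking price is $p_j^*-\alpha_j^{-1}\log(1+\kappa)$. We have $\log(1+\kappa)=\log\frac{1+e^\chi}2\le\chi-c$. By Assumption 2(a), this price exceeds $\underline p$ for large $\theta$.

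**Linear demand.** *Step 1: The one-shot conditions.* We use the affine formula $q=D(b-p)$ and check positivity at the end. We have
$$\nabla_pH_i=q_i\mathbf e_i+\zeta_i,\qquad\zeta_i=D^{\mathsf T}(\mu_i-p_i\mathbf e_i).$$
Condition (i) is a linear system in $p$ with the positive definite matrix $D+\operatorname{diag}D$. It determines $p$, and hence $Y=(\partial H_i/\partial p_j)_{i\ne j}$, as affine functions of the shadow prices.

For $\lambda\in\mathbb R^m$, let $q^\lambda=(B+\operatorname{diag}B)^{-1}(b-\lambda)$ and $\nu_{ij}^\lambda=-B_{ij}q_i^\lambda$. If $\mu_{ii}=\lambda_i$ and $\mu_{ij}=\nu_{ij}^\lambda$, then $\mu_i$ is the gradient of $q_iP_i$ at $q^\lambda$. So $\nabla_pH_i=0$ at the prices $P(t,q^\lambda)$. It follows that, in general,
$$Y=\Gamma(t)\,n,\qquad n_{ij}=\mu_{ij}-\nu_{ij}^\lambda,$$
for a continuous matrix $\Gamma$ that does not depend on $b$ or $\lambda$.

*Step 2: $\Gamma$ is positive definite.* To see this, set $b=0$ and $\lambda=0$. Then $p=-Bq$, $\mu_{ii}=0$, $\mu_{ij}=n_{ij}$, $\zeta_{ii}=-q_i$, and $\mu_i=B^{\mathsf T}\zeta_i+p_i\mathbf e_i$. Therefore
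$$n^{\mathsf T}\Gamma n=\sum_i\mu_i^{\mathsf T}\zeta_i=\sum_i\zeta_i^{\mathsf T}B\zeta_i+q^{\mathsf T}Bq.$$
This vanishes only if $q$ and all $\zeta_i$ vanish, in which case $n=0$. By compactness of $[0,T]$, $n^{\mathsf T}\Gamma n\ge c|n|^2$.

*Step 3: The differential equation.* Let $R$ be diagonal, with entry $\rho_j$ in coordinate $ij$. Condition (iii) reads
$$n'=gR\Gamma n-(\nu^\lambda)'.$$
For a solution of $x'=gR\Gamma x$, the quantity $E=x^{\mathsf T}R^{-1}x$ satisfies $E'\ge(cg-M)|x|^2$. Since $g\ge\theta/T$, this gives $E'\ge cgE$ for large $\theta$. The transition matrix $\Phi$ of the homogeneous equation thus satisfies
$$\|\Phi(t,s)\|\le M\Big(\frac{T-s}{T-t}\Big)^{c\theta},\qquad t\le s<T.$$
Hence $n(t)=\int_t^T\Phi(t,s)(\nu^\lambda)'(s)\,ds$ solves condition (iii). It is affine in $\lambda$, and $|n|\le M(1+|\lambda|)/\theta$.

*Step 4: The stocks.* The vector of leftover stocks $C-\int_0^Tq\,dt$ is now affine in $\lambda$. Its coefficients converge to those of $C-\int_0^Tq^\lambda dt$, whose linear part $\int_0^T(B+\operatorname{diag}B)^{-1}dt$ is positive definite. For large $\theta$, condition (2) therefore has a unique solution $\lambda$. It converges to the multiplier of the Cournot plan, which is unique for the same reason.

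It follows that $q^*\to q^C>0$, $p^*\to p^C$, $\mu_{ij}\to\nu_{ij}$, and $y_{ij}\to0$ uniformly. Finally, $p_j^*-\rho_j>\underline p$ for large $\theta$, by Assumption 2(b). $\square$

### Proof of Lemma 2

In part (i), sums over $j$ exclude $i$, and $v=(v_j)_{j\ne i}$. In part (ii), they include all firms.

**MNL demand, part (i).** *Step 1: Maximizing over the deviator's price.* Suppose first that all $v_j\le1/\kappa$, so that $a_j=a_j^*(1-\kappa v_j)$. Write $a=a_i^*$, $\alpha=\alpha_i$, $h=h_i$, and
$$Z=1+\sum_la_l^*,\qquad s_j=\frac{a_j^*}Z,\qquad m_j=-\mu_{ij},\qquad\eta_j=m_j-h.$$
By (4), $y_{ij}=-\kappa q_j^*\eta_j$. Put $\gamma=\sum_js_jv_j(m_j-\kappa\eta_j)$. After division by $\Lambda$, inequality (3) takes the form
$$\frac{(p_i-\lambda_i)a_i+\sum_jm_j(1+v_j)a_j}{1+a_i+\sum_ja_j}\le h+\gamma-c|v|^2.$$
The denominator is bounded because prices are bounded below. Also,
$$\max_{p_i\in\mathbb R}\,(p_i-\lambda_i-h-\gamma)\,a_i=\frac a\alpha e^{-\alpha\gamma}.$$
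It therefore suffices to show that $G\le-c|v|^2$, where
$$G=\frac a\alpha e^{-\alpha\gamma}+\sum_ja_j^*(1-\kappa v_j)(\eta_j+m_jv_j-\gamma)-h-\gamma.$$

*Step 2: Canceling the linear terms.* Equation (5) says that $h=a/\alpha+\sum_ja_j^*\eta_j$. We also have $\sum_ja_j^*v_j(m_j-\kappa\eta_j)=Z\gamma$ and $\sum_ja_j^*=Z-1-a$. With $f(x)=e^x-1-x$, these identities give
$$G=\frac a\alpha f(-\alpha\gamma)-\kappa Z\sum_js_jv_j(m_jv_j-\gamma).$$
By the proof of Proposition 1, $\eta_j=o(1)$ and $m_j=a/\alpha+o(1)$. Put
$$S=\sum_js_j,\qquad\zeta=\sum_js_jv_j,\qquad V=\sum_js_jv_j^2.$$
Then $\alpha\gamma=a\zeta+o(1)|v|$. The derivative of $f$ vanishes at zero and $v$ is bounded, so
$$G=\frac a\alpha\Big[f(-a\zeta)-\kappa Z(V-\zeta^2)\Big]+o(1)|v|^2.$$

*Step 3: The sign.* The Cauchy–Schwarz inequality gives $\zeta^2\le SV$. Hence
$$Z(V-\zeta^2)\ge Z(1-S)V=(1+a)V.$$
Since $v_j\ge-1$, we have $-a\zeta\le aS\le\chi+o(1)$. The function $f(x)/x^2=\int_0^1(1-s)e^{sx}ds$ is increasing on $\mathbb R$. Comparing power series shows that $f(x)\le x(e^x-1)/2$ for $x\ge0$. Thus
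$$f(-a\zeta)\le a^2SV\,\frac{e^{aS}-1}{2aS}\le aV(\kappa+o(1)).$$
We conclude that $G\le-(a/\alpha)\kappa V+o(1)|v|^2\le-c|v|^2$.

*Step 4: Rivals with no demand.* For general $v$, let $\hat v_j=\min\{v_j,1/\kappa\}$. The vectors $v$ and $\hat v$ give the same prices. Replacing $\hat v$ by $v$ raises the right side of (3), apart from the terms $-cv_j^2$, by
$$\sum_j(v_j-\hat v_j)\,q_j^*(m_j-\kappa\eta_j)\ge c\sum_j(v_j-\hat v_j).$$
Since $v_j^2-\hat v_j^2\le M(v_j-\hat v_j)$, inequality (3) follows after decreasing $c$.

**MNL demand, part (ii).** Let $\zeta=\sum_js_j\hat v_j$. Then
$$\Delta q_j=-\kappa q_j^*\,\frac{\hat v_j-\zeta}{1-\kappa\zeta},\qquad0<1-\kappa\zeta\le1+\kappa.$$
Firm $j$ has no demand when $v_j>\hat v_j$, so
$$\sum_jv_j\Delta q_j=-\frac{\kappa\Lambda}{1-\kappa\zeta}\Big(\sum_js_j\hat v_j^2-\zeta^2\Big)-\sum_j(v_j-\hat v_j)q_j^*.$$
By the Cauchy–Schwarz inequality, the expression in large parentheses is at least $Z^{-1}\sum_js_j\hat v_j^2$. The claim follows as in Step 4.

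**Linear demand.** Let $q=d(t,p)$ and $\Delta P=P(t,q)-p^*=-B\Delta q$. For a tracking firm $j$, let $\ell_j=p_j-P_j(t,q)\ge0$. By (1),
$$\ell_j\Delta q_j=-\ell_jq_j^*,\qquad\rho_jv_j=\ell_j+\Delta P_j.$$
Multiplying the second identity by the bounded number $v_j$ gives $v_j^2\le M\ell_j+M|v_j||\Delta q|$. Hence
$$v_j^2\le M\big(\ell_j+|\Delta q|^2\big).\tag{7}$$

If all firms track, then
$$\sum_j\rho_jv_j\Delta q_j=-\Delta q^{\mathsf T}B\Delta q-\sum_j\ell_jq_j^*.$$
Together with (7), this proves part (ii).

For part (i), we use $r_i=q_iP_i(t,q)$ and $\partial H_i/\partial p_i=0$ to obtain the exact expansion
$$\begin{aligned}r_i-r_i^*-\mu_i^{\mathsf T}\Delta q&=\Delta P_i\,\Delta q_i+\sum_j\frac{y_{ij}}{\rho_j}\Delta P_j\\&=-\Delta q^{\mathsf T}B\Delta q-\sum_j\ell_j\Big(q_j^*+\frac{y_{ij}}{\rho_j}\Big)-\sum_j\rho_jv_j\Delta q_j+\sum_jy_{ij}v_j.\end{aligned}$$
By (7) and $y_{ij}=o(1)$, the first two terms on the last line sum to at most $-c(|\Delta q|^2+|v|^2)$. Moreover, $-\rho_j=\mu_{ij}-\sigma_{ij}+o(1)$. Making this substitution in the third term costs $o(1)|v||\Delta q|$, which is absorbed for large $\theta$. This proves (3). $\square$

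### Proof of Proposition 2

*Step 1: Feasibility.* Define the barrier
$$\bar X_j(t)=Q_j(t)+U(T-t)/\theta.$$
It is increasing for large $\theta$, because $q_j^*\ge c$, and $\bar X_j(T)\le C_j$. A tracking firm has no demand when $X_j\ge\bar X_j$. Hence $X_j\le\bar X_j\le C_j$ and $u_j\le U$, whatever the other firms do.

The dynamics are Lipschitz in the state on compact subintervals of $[0,T)$, so trajectories exist and are unique. If all firms track, then $z\equiv0$.

*Step 2: A storage function.* Let $\phi(u)=v+v^2/2$, where $v=\max\{u,-1\}$. This function is continuously differentiable, with derivative $1+v$. Also $u(1+v)-\phi(u)=v^2/2$. For $j\ne i$, define
$$F_{ij}(t,z)=\sigma_{ij}z+(\mu_{ij}-\sigma_{ij})\frac{\phi(gz)}g.$$
Using $\mu_{ij}'=gy_{ij}$ and $g'/g^2=1/\theta$, we find at $z=z_j$ that
$$\begin{aligned}\partial_zF_{ij}&=\mu_{ij}+(\mu_{ij}-\sigma_{ij})v_j,\\ \partial_tF_{ij}&=y_{ij}v_j+\sigma_{ij}'\,\frac{u_j-v_j}g+\Big(y_{ij}-\frac{\sigma_{ij}'}g+\frac{\mu_{ij}-\sigma_{ij}}\theta\Big)\frac{v_j^2}2.\end{aligned}\tag{8}$$
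In the second line, the middle term is nonnegative, because $\sigma_{ij}'\le0$ and $u_j\le v_j$. The last term is $o(1)v_j^2$.

For a function $F$ of $(t,z_j)$, write $\mathcal AF=\partial_tF+\Delta q_j\,\partial_zF$. For large $\theta$, inequality (3) implies
$$r_i-r_i^*\le\lambda_i\Delta q_i+\sum_{j\ne i}\mathcal AF_{ij}\tag{9}$$
whenever the rivals of firm $i$ track and have $u_j\le U+1$. On the same range, $\phi$ is bounded, and $\sigma_{ij}\ge0$ gives
$$F_{ij}(t,z_j)\le M/g(t).\tag{10}$$

*Step 3: Deviations.* Let firm $i$ deviate. Along the trajectory, $\mathcal AF_{ij}$ is the time derivative of $F_{ij}(t,z_j(t))$, and $F_{ij}(0,0)=0$. For $\tau<T$, (9) and (10) give
$$\int_0^\tau(r_i-r_i^*)\,dt\le\lambda_i\big(C_i-Q_i(\tau)\big)+M/g(\tau).$$
By (2), the right side tends to zero as $\tau\to T$. So no deviation earns more than $J_i^*$. The statement about the one-shot game is (3) with $v=0$. $\square$

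### Proof of Proposition 3

Fix $\theta$ so large that the preceding proofs apply and $\omega_j/\theta\le c$, where $c$ is the constant of Lemma 2. Constants may now depend on $\theta$. Revenue rates are bounded, so it suffices to prove the two inequalities for $k>\theta/T$.

*Step 1: Admissibility.* A tracking firm can sell at time $t$ only if $N_j(t-)<k\bar X_j(t)\le kC_j$. It therefore has no demand once its stock is gone. Since $\bar X_j$ is increasing, we also have $N_j(t)\le k\bar X_j(t)+1$ at all times.

Put $\tau=T-\theta/k$. On $[0,\tau]$ we have $g\le k$, and hence $u_j\le U+1$. The interval $[\tau,T]$ contributes at most $M/k$ in absolute value to any integral of a revenue rate.

*Step 2: The effect of jumps.* Let $F(t,z)$ be continuously differentiable on $[0,\tau]\times\mathbb R$, with $F(0,0)=0$. Suppose that $\partial_zF(t,\cdot)$ is $Mg(t)$-Lipschitz. The process $z_j=N_j/k-Q_j$ is bounded, has drift $-q_j^*$ between sales, and jumps by $1/k$ with intensity $kd_j$. Moreover,
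$$\big|kd_j\,[F(t,z+1/k)-F(t,z)]-d_j\,\partial_zF(t,z)\big|\le Mg(t)/k.$$
Since $\int_0^\tau g\,dt=\theta\log(kT/\theta)$, compensating the jumps gives
$$\Big|\mathbb EF(t,z_j(t))-\mathbb E\int_0^t\mathcal AF\,ds\Big|\le\frac{M\log k}k,\qquad t\le\tau.\tag{11}$$
By (8), this applies to each $F_{ij}$. We also have $\mathbb Ez_i(\tau)=\mathbb E\int_0^\tau\Delta q_i\,dt$.

*Step 3: An upper bound for every deviation.* Let firm $i$ use any admissible policy while its rivals track. By Step 1, inequality (9) holds along every sample path on $[0,\tau]$. With (11), this gives
$$\mathbb E\int_0^\tau(r_i-r_i^*)\,dt\le\lambda_i\,\mathbb Ez_i(\tau)+\sum_{j\ne i}\mathbb EF_{ij}(\tau,z_j(\tau))+\frac{M\log k}k.$$
By (2), $\lambda_iz_i(\tau)\le\lambda_i(C_i+1/k-Q_i(\tau))\le M/k$. By (10), $F_{ij}(\tau,z_j(\tau))\le M/k$. Therefore
$$G_i^k[\tilde\pi_i,\pi_{-i}]\le kJ_i^*+M\log k.\tag{12}$$

*Step 4: Stability when all firms track.* Let $\psi(u)=\int_0^u\max\{s,-1\}\,ds$. With $v=\max\{u,-1\}$, we have $\psi(u)=uv-v^2/2$ and $\psi(u)\ge v-u\ge0$. Define
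$$L=\sum_j\omega_j\frac{\psi(gz_j)}g.$$
Applying $\mathcal A$ term by term and using Lemma 2(ii), we obtain
$$\mathcal AL=\sum_j\Big(\omega_j'\frac{\psi(u_j)}g+\frac{\omega_jv_j^2}{2\theta}+\omega_jv_j\Delta q_j\Big)\le ML-\frac c2|v|^2.$$
Each term of $L$ satisfies the hypotheses of Step 2. Hence, for $t\le\tau$,
$$\mathbb EL(t)+\frac c2\,\mathbb E\int_0^t|v|^2ds\le M\int_0^t\mathbb EL(s)\,ds+\frac{M\log k}k.$$
Gronwall's inequality yields
$$\sup_{t\le\tau}\mathbb EL(t)+\mathbb E\int_0^\tau|v|^2dt\le\frac{M\log k}k.\tag{13}$$
Also $0\le(v_j-u_j)/g\le ML$. Since $g(\tau)=k$ and $v_j$ is bounded, it follows that
$$\mathbb E|z_j(\tau)|\le\frac{M\log k}k.\tag{14}$$

*Step 5: Revenue when all firms track.* The function $v\mapsto H_i(t,\pi(t,v))$ is bounded on $[-1,U+1]^m$. Because $q^*$ is bounded away from zero and $\kappa$ and $\rho$ are bounded, it has bounded second derivatives on a neighborhood of zero that does not depend on $t$. At zero, its derivative is $0$ in $v_i$ and $y_{ij}$ in $v_j$. Thus, on the whole box,
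$$r_i-r_i^*=\lambda_i\Delta q_i+\sum_{j\ne i}(\mu_{ij}\Delta q_j+y_{ij}v_j)+O(|v|^2).$$
We also have $|\Delta q|\le M|v|$. Comparison with (8) gives
$$\Big|r_i-r_i^*-\lambda_i\Delta q_i-\sum_{j\ne i}\mathcal AF_{ij}\Big|\le M\big(|v|^2+L\big).$$
The derivative $\partial_zF_{ij}$ is bounded for $u_j\le U+1$, so $|F_{ij}(\tau,z_j)|\le M|z_j|$. We integrate the last display over $[0,\tau]$, take expectations, and use (11), (13), and (14). The result is
$$\big|G_i^k[\pi]-kJ_i^*\big|\le M\log k.$$
Together with (12), this proves the proposition. $\square$

### Proof of Proposition 4

For a finite price $p_1$, define
$$\ell(p_1,q_{-1})=\begin{cases}\dfrac{a_1}{1+a_1}\Big(\Lambda-\sum_{j\ne1}q_j\Big)&\text{(MNL)},\\[2ex]\dfrac1{B_{11}}\Big(b_1-p_1-\sum_{j\ne1}B_{1j}q_j\Big)&\text{(linear)}.\end{cases}$$
Whatever the rivals charge, the demand rates satisfy $q_1\ge\ell(p_1,q_{-1})$. Equality holds under MNL demand, and the linear case follows from (1). The function $\ell$ is affine and nonincreasing in $q_{-1}$.

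Every admissible rival policy satisfies $\mathbb E\int_0^Tq_j\,dt\le C_j+1/k$. Firm 1's sales are dominated by a Poisson variable with mean $kT\sup d_1$, so its stockout probability tends to zero. A constant price $p_1>0$ therefore earns at least
$$kT\,W(p_1)-o(k),\qquad W(p_1)=p_1\,\ell(p_1,q_{-1}^B),$$
as $k\to\infty$, uniformly over rival policies. Since $W(p_1^B)=r_1(p^B)$, it remains to show that $W$ has a positive derivative at $p_1^B$.

The price $p_1^B$ maximizes revenue and has positive demand. So $p_1^B>0$ and $q_1^B+p_1^B\,\partial d_1/\partial p_1=0$. Hence
$$\frac{dW}{dp_1}(p_1^B)=p_1^B\Big(\frac{\partial\ell}{\partial p_1}-\frac{\partial d_1}{\partial p_1}\Big).$$
Under MNL demand, the difference in parentheses equals
$$\alpha_1q_1^B\Big(\frac{a_1}{1+a_1}-\frac{a_1}{1+\sum_la_l}\Big)>0.$$
Under linear demand, it equals $D_{11}-1/B_{11}=-\sum_{j\ne1}B_{1j}D_{j1}/B_{11}>0$. Any $\hat p$ slightly above $p_1^B$ has the required property. $\square$
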